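# Linear Population Models for Learning Mean Field Games: A Sharp Threshold at Contraction Modulus One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-aware linear function approximation (PA-LFA) learns a mean field game while showing the simulator only populations spanned by $d$ basis measures. We ask whether this is sample-efficient when the basis represents the equilibrium population, but not necessarily the transition kernel. For games that contract with modulus $\kappa$ in total variation, the answer changes at $\kappa=1/2$. For $\kappa\le 1/2$, polynomially many queries suffice for every basis. For every $\kappa>1/2$, there are bases on which any learner confined to the span needs $e^{\Omega(d)}$ queries. A learner allowed to leave the span needs only $\widetilde O(d/((1-\kappa)^2\epsilon^2))$. We also determine the threshold of every basis that repeats a local basis over disjoint cells. It equals one only when the span is a state aggregation, and it is at most $6/7$ for piecewise linear densities. Finally, under misspecification, the optimal approximation factors with subexponentially many queries are $3/(1-2\kappa)$ inside the span and $2/(1-\kappa)$ outside it.

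## 1 Introduction

In a mean field game (MFG), an agent's rewards and transitions depend on the distribution of the whole population. An online learner maintains an estimate of this distribution and supplies it to a simulator. The estimate therefore determines which data the learner sees next.

For continuous state spaces, Zhang, Chen and Di (2025) proposed to take the estimate to be a mixture of $d$ known densities. They call this population-aware linear function approximation (PA-LFA), and they train it jointly with the value function by a method called SemiSGD. Their analysis leaves three gaps: 1) exact convergence is proved for *linear MFGs*, where the basis spans every transition kernel; 2) their approximation bound depends on the whole equilibrium kernel, although their case for preferring PA-LFA to a grid rests on fitting the equilibrium *population*; 3) the admissible coupling strength shrinks with $d$ and with the conditioning of the basis.

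This suggests a question. *If the game is contractive and the basis represents its equilibrium population, can a learner that stays in the span find that equilibrium efficiently?* Staying in the span looks harmless, since the span contains the answer. We show that it can cost exponentially many samples.

**Main results.** Let $\kappa<1$ be the contraction modulus of the game.

- For $\kappa\le1/2$, polynomially many queries in the span suffice, for every basis and every state space (Corollary 1). Under a small-gain condition, the method runs on a single trajectory together with temporal difference (TD) learning (Corollary 2).
- For $\kappa>1/2$, exponentially many queries in the span may be necessary, even if each one reveals the entire reward function and transition kernel. Queries outside the span remove the obstacle.
- Every cellwise basis has a sharp threshold $\kappa_c\in[1/2,1]$, given by a geometric constant of the basis (Theorem 2). Only bases spanning a state aggregation have $\kappa_c=1$ (Theorem 3).
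- We find the optimal worst-case approximation factors, with and without the restriction to the span (Theorem 4).

**Related work.** Contractivity is a standard hypothesis for learning MFGs (Guo et al., 2019; Zaman et al., 2023). Huang et al. (2024) and Makkar et al. (2026) use function approximation with a class containing the true dynamics. Our class only needs to approximate the equilibrium population. The analogous question for optimal value functions was answered negatively by Weisz et al. (2021). Mou et al. (2020) give optimal approximation factors for projected linear equations in Hilbert space. Haslebacher et al. (2025) find fixed points of $\ell_p$-contractions with a number of unrestricted queries that is polynomial in the ambient dimension.

At $\kappa=0$, our problem is agnostic density estimation. There the optimal factor is $2$ for arbitrary outputs (Bousquet et al., 2019) and $3-2/n$ for mixtures of $n$ hypotheses (Aamand et al., 2026a). Our population update is a normalized variant of the weighted-quantile method of Kale et al. (2026) and Aamand et al. (2026b), combined with a theorem of Grünbaum (1959). Our contribution concerns $\kappa>0$, where the estimate changes the data.

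**Notation.** We write $\|\cdot\|$ for the total variation norm, normalized as the $L_1$ norm of the density, and $|\cdot|$ for the Euclidean norm. We identify measures with their densities. The simplex in $\mathbb R^d$ is $\Delta^d$, and $[n]=\{1,\dots,n\}$.

## 2 Linear population models

### 2.1 Revisit learning MFGs with a measure basis

An MFG has a reward $r(s,a,M)$, a kernel $P(\cdot\mid s,a,M)$, a discount factor $\gamma$, and an operator that turns value functions into policies. With the population $M$ frozen, let $Q_M$ solve the Bellman equation for this operator. Let $\Phi(M)$ be the stationary state distribution of the resulting policy. We assume both are unique. The game is *$\kappa$-contractive* if

$$\|\Phi(M)-\Phi(M')\|\le\kappa\|M-M'\|\qquad\text{for all populations }M,M'.$$

The equilibrium population $\mu_*$ is the fixed point of $\Phi$.

**Definition 1 (Model).** A *model of dimension $d$* is a compact convex set $K$ of probability measures whose linear span has dimension $d$. Its *inherent error* is $\epsilon_K=\min_{q\in K}\|q-\mu_*\|$.

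PA-LFA uses the convex hull of a basis $\psi_1,\dots,\psi_d$. One can also use all probability measures in its span. Our results cover both choices.

A *query* supplies a population $M$. It returns either one simulator transition at $M$, or one draw from $\Phi(M)$. Such a draw is obtained, up to a bias, by solving the frozen single-agent problem and running its policy. This involves no population other than $M$. Our lower bounds allow both kinds of query.

A *$K$-learner* keeps its queries and its output in $K$. It may otherwise be any randomized adaptive algorithm. An *unrestricted learner* may use any populations.

### 2.2 SemiSGD can miss a representable equilibrium

SemiSGD is a $K$-learner. It sets $M_t=\langle\psi,\eta_t\rangle$ and updates

$$\eta_{t+1}=\Pi_{\Delta^d}\big(\eta_t-\alpha_t(G_\psi\eta_t-\psi(s_{t+1}))\big),$$

where $G_\psi$ is the $L_2$ Gram matrix of the basis.

**Proposition 1.** *For every $\kappa\in(0,1)$, there are two densities $\psi_1,\psi_2$ with disjoint supports and a $\kappa$-contractive game with $\mu_*=\psi_1$ such that the following holds. If $\eta_0=(1/2,1/2)$, $\sum\alpha_t=\infty$, and $\sum\alpha_t^2$ is small enough, then SemiSGD converges to $\psi_2$ with probability at least $2/3$.*

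The proof is in Appendix A. The example violates Assumption 4 of Zhang et al., so it does not contradict their convergence theorem. It does show that the $L_2$ projection can expand total variation, whereas the proof of their Theorem 2 treats that projection as non-expansive. We therefore need a different population update.

## 3 Quantile updates for the population

The update has two steps. The first combines weighted candidates into one population, which is usually outside $K$.

**Lemma 1 (Quantile).** *Let $q_1,\dots,q_N$ be probability densities, and let $w\in\Delta^N$ be positive. There are a probability density $m$ and functions $f_i$ from the state space to $[-1,1]$ such that $\sum_iw_if_i$ is constant and*

$$\int f_i\,d(q_i-m)=\|q_i-m\|\qquad\text{for every }i.$$

The second step moves this population back into $K$.

**Definition 2 (Expansion constant).** $\Lambda(K)$ is the least $\Lambda\ge1$ such that, for every probability measure $m$, some $M\in K$ satisfies

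$$\|M-q\|\le\Lambda\|m-q\|\qquad\text{for all }q\in K.\tag{1}$$

The least value is attained because $K$ is compact.

**Lemma 2 (Grünbaum's bound).** *If $K$ has dimension $d\ge2$, then $\Lambda(K)\le2-2/d$.*

Both lemmas are proved in Appendix B.

> **Algorithm 1.**
> **Input:** a model $K$ of dimension $d$ and a horizon $T$.
>
> Take a $1/T$-net $q_1,\dots,q_N$ of $K$ with $N\le(5T)^d$, which exists by the volume bound. Let $w_1$ be uniform, and set $\beta=\sqrt{d\log(5T)/(2T)}$.
>
> **For** $t=1,\dots,T$:
> 1. Obtain $m_t$ and $f_{t,i}$ from Lemma 1 with weights $w_t$.
> 2. As a $K$-learner, choose $M_t\in K$ satisfying (1) for $m_t$ with $\Lambda=\Lambda(K)$. As an unrestricted learner, set $M_t=m_t$ and $\Lambda=1$.
> 3. Supply $M_t$ and observe a state $s_t$.
> 4. Set $g_{t,i}=f_{t,i}(s_t)-\int f_{t,i}\,dm_t$ and $w_{t+1,i}\propto w_{t,i}e^{\beta g_{t,i}}$.
>
> **Return** $\bar M=\frac1T\sum_tM_t$.

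**Remark 1 (Operation complexity).** The net has exponential size. Our guarantees concern samples, and we make no claim of polynomial running time.

## 4 Sample complexity analysis

### 4.1 Upper bounds

Let $p_t$ be the conditional law of $s_t$ given the past. Write $\bar y=\frac1T\sum_t\mathbb E\|M_t-\mu_*\|$ and $\Delta_T=5\sqrt{d\log(5T)/T}$.

**Theorem 1 (Finite-time bound).** *Suppose $\Lambda\kappa<1$ and $\frac1T\sum_t\mathbb E\|p_t-\mu_*\|\le\kappa\bar y+\zeta$. Then Algorithm 1 satisfies*

$$\mathbb E\|\bar M-\mu_*\|\le\bar y\le\frac{(1+\Lambda)\epsilon_K+\Lambda(\zeta+\Delta_T)}{1-\Lambda\kappa}.\tag{2}$$

In a $\kappa$-contractive game, the hypothesis on $p_t$ holds whenever $\|p_t-\Phi(M_t)\|\le\zeta$. For $\kappa\le1/2$ and $d\ge2$, Lemma 2 gives $1-\Lambda(K)\kappa\ge\max\{1-2\kappa,1/d\}$. This yields the following.

**Corollary 1.** *Consider a $\kappa$-contractive game with $\mu_*\in K$ and $d\ge2$. The following numbers of draws suffice for expected error $\epsilon$:*

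- *$\widetilde O\big(d\,\epsilon^{-2}\min\{d,(1-2\kappa)^{-1}\}^2\big)$ for a $K$-learner, if $\kappa\le1/2$;*
- *$\widetilde O\big(d\,\epsilon^{-2}(1-\kappa)^{-2}\big)$ for an unrestricted learner, if $\kappa<1$.*

The value function can be learned in the same loop. For features $\phi$ and an observation $O=(s,a,r,s',a')$, the TD semi-gradient is

$$\mathfrak g(\theta;O)=\phi(s,a)\big(\langle\phi(s,a)-\gamma\phi(s',a'),\theta\rangle-r\big).$$

Let $H\ge D$ bound its norm on $\{|\theta|\le D\}$. With $(\theta,M)$ frozen, let $\mu_{\theta,M}$ be the stationary distribution and $\bar{\mathfrak g}_{\theta,M}$ the stationary mean of $\mathfrak g(\theta;O)$.

**Assumption 1.** The equilibrium value function is $\langle\phi,\theta_*\rangle$ with $|\theta_*|\le D$. For all $|\theta|\le D$ and all $M$, the frozen chain is within $C_0\rho^n$ of $\mu_{\theta,M}$ after $n$ steps from any state, where $\rho<1$. Moreover, for constants $\omega>0$ and $L_1,L_2,L_3\ge0$,

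$$\|\mu_{\theta,M}-\mu_*\|\le L_1\|M-\mu_*\|+L_2|\theta-\theta_*|,$$

$$\langle\theta-\theta_*,\bar{\mathfrak g}_{\theta,M}\rangle\ge\omega|\theta-\theta_*|\big(|\theta-\theta_*|-L_3\|M-\mu_*\|\big).$$

Fix $k\ge2$, set $\alpha_t=k/(\omega(t+k-1))$, and choose $\tau$ with $C_0\rho^\tau\le\min\{\alpha_T/4,1/T\}$. Start from any $|\theta_1|\le D$. In step 3, continue the trajectory for $\tau$ steps under $(\theta_t,M_t)$, and then record an observation $O_t$ with first state $s_t$. Let $\theta_{t+1}$ be the projection of $\theta_t-\alpha_t\mathfrak g(\theta_t;O_t)$ onto $\{|\theta|\le D\}$.

**Corollary 2 (Single trajectory).** *Under Assumption 1, put*

$$\kappa=L_1+\tfrac{k}{k-1}L_2L_3,\qquad\delta_T=\tfrac{8H}{\omega}\sqrt{k/T}+\tfrac{2D}T.$$

*If $\Lambda\kappa<1$, then (2) holds with $\zeta=L_2\delta_T+1/T$. The averaged parameter satisfies $\mathbb E|\bar\theta-\theta_*|\le2L_3\bar y+\delta_T$. The method uses $(\tau+1)T=\widetilde O(T)$ transitions.*

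Theorem 1 and Corollary 2 are proved in Appendix C.

**Remark 2.** In the notation of Zhang et al., their steady-distribution and descent estimates give Assumption 1 for linear MFGs with $L_1=\sigma L_P/\sqrt d$, $L_2=\sigma L_\pi$ and $L_3=1/\sqrt d$. Their Assumption 4 then forces

$$L_1+L_2L_3\le\frac{\lambda_{\min}(G_\psi)}{3F\sqrt d}\le\frac1{3\sqrt d},$$

where $F$ bounds the basis. Corollary 2 keeps their $\widetilde O(\epsilon^{-2})$ rate whenever $L_1+L_2L_3\le1/2$. It needs neither a linear kernel nor a bounded or well-conditioned basis.

### 4.2 The threshold

The condition $\Lambda\kappa<1$ reflects an obstacle that every $K$-learner faces.

**Definition 3 (Cellwise models).** For a model $K$ on a cell $\mathcal X$, let $K^B$ be the model on $[B]\times\mathcal X$ consisting of the measures $\sum_ba_b\,\delta_b\otimes q_b$ with $a\in\Delta^B$ and $q_b\in K$. Define

$$\kappa_c(K)=1\Big/\sup_B\Lambda(K^B).$$

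Thus $K^B$ repeats one local basis on $B$ cells and has dimension $Bd$. Grids and piecewise polynomial densities without continuity constraints have this form.

**Theorem 2 (Sharp threshold).** *Fix a model $K$ and $\kappa<1$. Consider $\kappa$-contractive games with $\mu_*\in K^B$.*

1. *If $\kappa<\kappa_c$, some $K^B$-learner attains expected error $\epsilon$ with $\widetilde O\big(Bd\,\epsilon^{-2}(1-\kappa/\kappa_c)^{-2}\big)$ draws.*
2. *If $\kappa>\kappa_c$, there are $c,\epsilon>0$ such that the following holds for all large $B$. Every $K^B$-learner making at most $e^{cB}$ queries has error at least $\epsilon$, with probability at least $1-e^{-cB}$, on some such game.*

*Part 2 remains true if the output is unrestricted and each query reveals the entire frozen MDP. The hard games have a known, population-independent kernel and $O(B)$ actions, and their best-response chains mix in one step.*

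**Theorem 3 (Location of the threshold).**

1. *Every model has $\kappa_c\ge1/2$, and $\inf_K\kappa_c(K)=1/2$.*
2. *If $\kappa_c(K)=1$, then the span of $K$ has a basis of densities with disjoint supports. Conversely, the convex hull of such a basis has $\kappa_c=1$.*
3. *If $K$ consists of the affine densities on an interval, then $\kappa_c\le6/7$.*

The proofs are in Appendices D and E. Together with Corollary 1, they show that **polynomially many queries in the span suffice for all bases if and only if $\kappa\le1/2$.**

The value $1/2$ has a geometric source. Exponentially many candidate equilibria can lie at distance $\varrho$ from a center outside the span, while every point of the span is at distance nearly $2\varrho$ from almost all of them. When $2\kappa>1$, a contraction can answer such queries by returning the center, which reveals nothing about the equilibrium.

## 5 Approximation error under misspecification

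When $\mu_*\notin K$, Theorem 1 multiplies the inherent error by $2/(1-\kappa)$ for unrestricted learners. For $K$-learners and $\kappa<1/2$, the factor is at most $3/(1-2\kappa)$. Neither factor can be improved with subexponentially many queries.

**Theorem 4 (Optimal factors).** *Take $\Lambda=2$ for learners confined to the model, and $\Lambda=1$ for unrestricted learners. Let $0<\kappa<1/\Lambda$ and $0\le C<(1+\Lambda)/(1-\Lambda\kappa)$. There are $c,\epsilon>0$ and models $K$ of arbitrarily large dimension $d$ with the following property. For every such learner making at most $e^{cd}$ queries, there is a $\kappa$-contractive game on which its output satisfies*

$$\|\widehat M-\mu_*\|\ge C\epsilon_K+\epsilon$$

*with probability at least $1-e^{-cd}$.*

The proof is in Appendix F. It combines the construction behind Theorem 2 with the hidden sparse perturbations used in density estimation by Chan et al. (2014) and Bousquet et al. (2019).

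## 6 Conclusion

A population model limits both what a learner can represent and which experiments it can run. Representing the equilibrium is enough for efficient learning up to modulus $1/2$. Beyond that, the geometry of the model matters, and among cellwise bases only state aggregation works for every contractive game.

We leave open the threshold of specific overlapping bases, the behavior of a given model at exactly $\kappa_c$, and the running time needed to attain our bounds.

## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal (2026a). How fast can you find a good hypothesis? *COLT*. arXiv:2509.03734.
- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou (2026b). A good way to find good hypotheses. arXiv:2612.03066.
- O. Bousquet, D. Kane, S. Moran (2019). The optimal approximation factor in density estimation. *COLT*.
- S.-O. Chan, I. Diakonikolas, R. Servedio, X. Sun (2014). Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*.
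- R. G. Douglas (1965). Contractive projections on an $L_1$ space. *Pacific J. Math.* 15.
- B. Grünbaum (1959). On some covering and intersection properties in Minkowski spaces. *Pacific J. Math.* 9.
- X. Guo, A. Hu, R. Xu, J. Zhang (2019). Learning mean-field games. *NeurIPS*.
- S. Haslebacher, J. Lill, P. Schnider, S. Weber (2025). Query-efficient fixpoints of $\ell_p$-contractions. *FOCS*.
- J. Huang, B. Yardim, N. He (2024). On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*.
- S. Kale, A. Shaeiri, K. Talwar (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.
- A. Makkar, B. Unger, J. Kwon, M. Laurière, E. Vinitsky, Y. Efroni (2026). Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928.
- W. Mou, A. Pananjady, M. J. Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
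- G. Weisz, P. Amortila, C. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- M. A. uz Zaman, A. Koppel, S. Bhatt, T. Başar (2023). Oracle-free reinforcement learning in mean-field games along a single sample path. *AISTATS*.
- C. Zhang, X. Chen, X. Di (2025). Stochastic semi-gradient descent for learning mean field games with population-aware function approximation. *ICLR*. arXiv:2408.08192.

## Appendix A. Proof of Proposition 1

Let the state space consist of disjoint intervals $A_0,A_1,A_2$ of lengths $\kappa^2/12$, $1$ and $1$. Write $U_i$ for the uniform density on $A_i$. Use one action and zero reward, and set

$$\psi_1=U_1,\qquad\psi_2=\tfrac\kappa2U_0+(1-\tfrac\kappa2)U_2,\qquad P(\cdot\mid s,a,M)=U_1+\kappa M(A_1^c)(U_0-U_1).$$

The kernel equals $\Phi(M)$, which is a $\kappa$-contraction fixing $\psi_1$.

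Write $\eta_t=(1-x_t,x_t)$ and $v=\psi_2-\psi_1$. Then $x_{t+1}$ is obtained by clipping $x_t+\frac{\alpha_t}2\big(v(s_{t+1})-\langle v,M_t\rangle_{L_2}\big)$ to $[0,1]$. The conditional mean of the bracket is

$$x_t\langle v,\kappa(U_0-U_1)-v\rangle_{L_2}=x_t\big(2+\kappa-(1-\kappa/2)^2\big)\ge x_t.$$

Since $v$ is bounded, there is a constant $C_\kappa$ with

$$\mathbb E_t(1-x_{t+1})^2\le(1-x_t)^2-\alpha_tx_t(1-x_t)+C_\kappa\alpha_t^2.$$

By the supermartingale convergence theorem, $x_t$ converges and $\sum\alpha_tx_t(1-x_t)<\infty$ almost surely. Hence the limit is $0$ or $1$. Taking expectations gives $\Pr(x_t\to0)\le1/4+C_\kappa\sum\alpha_t^2$, which is at most $1/3$ when $\sum\alpha_t^2$ is small. ∎

## Appendix B. Preliminary lemmas

**Proof of Lemma 1.** For each state $s$, cut $(0,1]$ into consecutive intervals $I_i(s)$ of lengths $w_i$. Order them by increasing $q_i(s)$, breaking ties by index. Set $m^x(s)=q_i(s)$ for $x\in I_i(s)$.

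There are finitely many orderings, so $x\mapsto m^x$ is a nondecreasing step function. The mass $Z(x)$ of $m^x$ satisfies $\int_0^1Z=1$. Hence $Z(x-)\le1\le Z(x+)$ for some $x\in(0,1)$. Let $m$ be a convex combination of $m^{x-}$ and $m^{x+}$ with mass one.

Let $f_i(s)$ be the average of $\operatorname{sign}(x'-x)$ over $x'\in I_i(s)$. Then $\sum_iw_if_i\equiv1-2x$. If $q_i(s)>m(s)$, then $q_i(s)>m^{x'}(s)$ for all $x'<x$, so $f_i(s)=1$. Likewise, $q_i(s)<m(s)$ implies $f_i(s)=-1$. Thus $f_i(q_i-m)=|q_i-m|$. ∎

**Proof of Lemma 2.** If $m\in K$, take $M=m$. Otherwise, we apply Helly's theorem in the $(d-1)$-dimensional affine hull of $K$. It suffices to satisfy (1) for any $d$ points $q_1,\dots,q_d\in K$.

Put $r_i=\|m-q_i\|>0$. For $\eta\in\Delta^d$ and $M=\sum_j\eta_jq_j$, the triangle inequality gives

$$\|M-q_i\|/r_i\le\sum_jA_{ij}\eta_j,\qquad A_{ij}=(1+r_j/r_i)\mathbf 1\{i\ne j\}.$$

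By the minimax theorem, it suffices to find, for each $a\in\Delta^d$, an index $j$ with $\sum_ia_iA_{ij}\le2-2/d$.

Set $S=\sum_ia_i/r_i$ and $x_j=a_j/(r_jS)$. Then $x\in\Delta^d$ and $\sum_ia_iA_{ij}=1+r_jS(1-2x_j)$. If no index works, every $x_j$ is below $1/2$, so $d\ge3$. Jensen's inequality then gives the contradiction

$$1=\sum_jx_jr_jS>\Big(1-\frac2d\Big)\sum_j\frac{x_j}{1-2x_j}\ge1.\qquad∎$$

**Lemma 3 (Many cells).** *Let $F_1,\dots,F_J$ be nonempty finite sets of probability measures on $\mathcal X$, and let $y_1,\dots,y_B$ be independent with law $w\in\Delta^J$. For a fixed population $M=\frac1B\sum_b\delta_b\otimes M_b$, put*

$$X_M(y)=\frac1B\sum_b\operatorname{dist}(M_b,F_{y_b}).$$

*Each one-sided deviation of $X_M$ from its mean by $\delta$ has probability at most $e^{-B\delta^2/2}$. If $F_j=\{\mu_j\}$ for all $j$ and $M\in K^B$, then*

$$\mathbb EX_M\ge\min_{M'\in K}\sum_jw_j\|M'-\mu_j\|.$$

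**Proof.** Any two probability measures are within distance $2$. So each $\operatorname{dist}(M_b,F_{y_b})$ ranges over an interval of length at most $2$, whatever the mass of $M_b$. Hoeffding's inequality gives the first claim. The second follows from convexity, since $\frac1B\sum_bM_b\in K$. ∎

## Appendix C. Proofs of the upper bounds

**Proof of Theorem 1.** By Lemma 1, $\sum_iw_{t,i}g_{t,i}=0$ and $|g_{t,i}|\le2$. Hoeffding's lemma gives $\sum_iw_{t,i}e^{\beta g_{t,i}}\le e^{2\beta^2}$. Multiplying over $t$ yields, for every $i$,

$$\sum_tg_{t,i}\le\frac{\log N}\beta+2\beta T\le\sqrt{8dT\log(5T)}.$$

Lemma 1 also gives

$$\mathbb E_tg_{t,i}=\int f_{t,i}\,d(p_t-m_t)\ge\|m_t-q_i\|-\|p_t-q_i\|.$$

Approximating any $q\in K$ by a net point costs at most $2/T$. Therefore

$$\frac1T\sum_t\mathbb E\|m_t-q\|\le\frac1T\sum_t\mathbb E\|p_t-q\|+\Delta_T.$$

Choose $q$ with $\|q-\mu_*\|=\epsilon_K$. Since $\|M_t-q\|\le\Lambda\|m_t-q\|$, we obtain

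$$\bar y\le\epsilon_K+\Lambda(\kappa\bar y+\zeta+\epsilon_K+\Delta_T).$$

Rearranging gives the second inequality in (2). The first follows from convexity. ∎

**Proof of Corollary 2.** Write $x_t=|\theta_t-\theta_*|$, $y_t=\|M_t-\mu_*\|$ and $\lambda_t=\omega\alpha_t\le1$. The conditional mean of $\mathfrak g(\theta_t;O_t)$ is within $H\alpha_t/4$ of $\bar{\mathfrak g}_{\theta_t,M_t}$. Since $x_t\le2H$, Assumption 1 gives

$$\begin{aligned}\mathbb E_tx_{t+1}^2&\le x_t^2-2\lambda_tx_t(x_t-L_3y_t)+2\alpha_t^2H^2\\&\le\big((1-\lambda_t)x_t+\lambda_tL_3y_t\big)^2+2\alpha_t^2H^2.\end{aligned}$$

Set $e_t=(H/\omega)\sqrt{\lambda_t}$ and $V_t=(x_t^2+e_t^2)^{1/2}$. Then $e_{t+1}^2+2\alpha_t^2H^2\le(1+\lambda_t)^2e_t^2$. Jensen's inequality and the triangle inequality in $\mathbb R^2$ give

$$\mathbb E_tV_{t+1}\le\big|(1-\lambda_t)(x_t,e_t)+\lambda_t(L_3y_t,2e_t)\big|\le(1-\lambda_t)V_t+\lambda_t(L_3y_t+2e_t).$$

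Multiply by $t+k-1$, take expectations, and sum:

$$(k-1)\sum_{t=2}^T\mathbb EV_t\le k\sum_{t=1}^T(L_3\mathbb Ey_t+2e_t).$$

We have $\sum_te_t\le2(H/\omega)\sqrt{kT}$ and $x_1\le2D$. Hence

$$\frac1T\sum_t\mathbb Ex_t\le\frac k{k-1}L_3\bar y+\delta_T,$$

which bounds the error of $\bar\theta$. Finally, $\|p_t-\mu_*\|\le L_1y_t+L_2x_t+1/T$, so Theorem 1 applies with the stated $\kappa$ and $\zeta$. ∎

## Appendix D. Proof of Theorem 2

Part 1 is Theorem 1 applied to $K^B$. For part 2, choose $B_0$ with $\kappa\Lambda(K^{B_0})>1$, and group the cells into blocks of size $B_0$. The equilibria constructed below put no mass on leftover cells. Moving a query's leftover mass into a used cell does not increase its distance to any of them. We may therefore replace $K$ by $K^{B_0}$ and assume $\kappa\Lambda(K)>1$. This changes only $c$.

**One cell.** By Definition 2, there is a probability measure $u$ for which the compact sets $\{M\in K:\kappa\|M-q\|\le\|u-q\|\}$, $q\in K$, have empty intersection. Finitely many of them, indexed by $q_1,\dots,q_J$, already have empty intersection. The minimax theorem then gives $w\in\Delta^J$ with

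$$A:=\sum_jw_j\|u-q_j\|<\kappa A',\qquad\text{where }A':=\min_{M\in K}\sum_jw_j\|M-q_j\|.$$

Fix $R\in(A/\kappa,A')$, and set $c=\frac16\min\{\kappa R-A,\,A'-R\}^2$.

**Many cells.** Draw $y\sim w^{\otimes B}$, and put

$$q_y=\frac1B\sum_b\delta_b\otimes q_{y_b},\qquad U=\frac1B\sum_b\delta_b\otimes u.$$

Call $y$ *admissible* if $\|q_y-U\|\le\kappa R$. By Lemma 3, for each $M\in K^B$,

$$\Pr(y\text{ is not admissible})\le e^{-3cB},\qquad\Pr(\|M-q_y\|<R)\le e^{-3cB}.\tag{3}$$

For an arbitrary population $\widehat M$, we also have $\Pr(\|\widehat M-q_y\|<R/2)\le e^{-3cB}$. Indeed, if this event contains some $y'$, then it implies $\|q_{y'}-q_y\|<R$, and (3) applies to $M=q_{y'}$.

**The games.** The actions are pairs $(b,j)\in[B]\times\{0,\dots,J\}$. Action $(b,j)$ draws the next state from $\delta_b\otimes q_j$, where $q_0=u$. Define

$$\lambda(M)=\min\{1,\|M-q_y\|/R\},$$

$$r(s,(b,j),M)=\frac1B\Big(\lambda(M)\mathbf 1\{j=0\}+(1-\lambda(M))\mathbf 1\{j=y_b\}\Big).$$

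Use the quadratically regularized policy operator, which is the Euclidean projection of $Q(s,\cdot)$ onto the simplex.

Neither the reward nor the kernel depends on $s$. So $Q_M$ is independent of $s$ and equals the reward plus a constant. The reward is a probability vector over actions, and hence it is the policy. It follows that

$$\Phi(M)=\lambda(M)U+(1-\lambda(M))q_y.$$

For admissible $y$, this is a $\kappa$-contraction with fixed point $q_y\in K^B$.

**Indistinguishability.** Whenever $\|M-q_y\|\ge R$, the frozen MDP equals one fixed MDP that does not depend on $y$. Run the learner against this fixed MDP. Its queries $M_1,\dots,M_T$ and output $\widehat M$ are then independent of $y$.

By (3), with probability at least $1-(T+2)e^{-3cB}$, three things hold: $y$ is admissible, every query is at distance at least $R$ from $q_y$, and $\|\widehat M-q_y\|\ge R/2$. On this event, the run coincides with the run on game $y$. For $T\le e^{cB}$ and large $B$, averaging gives an admissible $y$ on which the error is at least $R/2$ with probability at least $1-e^{-cB}$. ∎

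The same proof works for the one-action game with zero reward and kernel $\Phi(M)$. That game satisfies Assumption 1 with $\phi\equiv1$, $L_1=\kappa$ and $L_2=L_3=0$. The threshold is therefore also sharp in the setting of Corollary 2.

## Appendix E. Proof of Theorem 3

**Part 1.** Lemma 2 gives $\kappa_c\ge1/2$. For the converse, take $\ell\ge2$ and the cell $[\ell]\times\{\pm1\}$, with the uniform probability as reference measure. Set

$$v_j(i,\sigma)=\sigma\mathbf 1\{i=j\}/\ell,\qquad\psi_j=1+v_j,\qquad\varrho=\|v_j\|=\ell^{-2}.$$

A probability measure in the span has the form $M=\sum_i\eta_i\psi_i$ with $\sum_i\eta_i=1$. It satisfies

$$\|M-\psi_j\|=\varrho\Big(|1-\eta_j|+\sum_{i\ne j}|\eta_i|\Big)\ge2\varrho(1-\eta_j).$$

Averaging over $j$ gives

$$\frac1\ell\sum_j\|M-\psi_j\|\ge(2-2/\ell)\varrho.\tag{4}$$

The uniform density is at distance $\varrho$ from every $\psi_j$. Hence $\Lambda(K)\ge2-2/\ell$, both for the convex hull and for the full span. Let $\ell\to\infty$.

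**A bound from medians.** Let $V$ be the span of a model $K$, and let $\bar q$ be a relative interior point of $K$. For each $v\in V$ and small $\delta>0$, both $\bar q\pm\delta v$ lie in the cone generated by $K$. In particular, $|v|\le\bar q/\delta$.

Take $v_1,v_2,v_3\in V$, not all equal, and let $m$ be their pointwise median. On two cells, write

$$E(v)=\tfrac12(\bar q+\delta v,\ \bar q-\delta v).$$

For small $\delta$, each $E(v_i)$ lies in $K^2$, and $E(m)$ is a probability measure. Every $v\in V$ satisfies, pointwise,

$$\sum_i|v-v_i|\ge\sum_i|m-v_i|+|v-m|.$$

Applying this on each cell shows that every $M\in K^2$ satisfies

$$\sum_i\|M-E(v_i)\|\ge\delta\Big(\sum_i\|m-v_i\|+\operatorname{dist}(m,V)\Big).$$

Since $\|E(m)-E(v_i)\|=\delta\|m-v_i\|$, we conclude that

$$\Lambda(K^2)\ge1+\frac{\operatorname{dist}(m,V)}{\sum_i\|m-v_i\|}.\tag{5}$$

**Part 2.** If $\kappa_c=1$, then (5) shows that $V$ is closed under medians. For $v\in V$ and large $C$, the median of $v$, $0$ and $C\bar q$ is $v^+$. So $V$ is a finite-dimensional vector sublattice of $L_1$. Every such sublattice has a basis of disjointly supported nonnegative functions. This conclusion parallels Douglas's (1965) description of contractive projections on $L_1$.

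Conversely, suppose $K$ is the hull of disjointly supported densities. Then so is $K^B$. Extend the supports of its basis $(\psi_i)$ to a partition $(A_i)$. The map $m\mapsto\sum_im(A_i)\psi_i$ is non-expansive and fixes $K^B$ pointwise, so $\Lambda(K^B)=1$.

**Part 3.** On $[-1,1]$, the median of $s$, $-s$ and $1$ is $|s|$. It is at $L_1$ distance $1$ from each of them. By symmetry and convexity, a constant is a best affine approximation to $|s|$. The best constant is $1/2$, at distance $1/2$. Thus (5) gives $\Lambda(K^2)\ge7/6$. ∎

## Appendix F. Proof of Theorem 4

**Parameters.** Let $t_0=(1-\Lambda\kappa)/(1+\kappa)\in(0,1)$. It satisfies

$$1-t_0=\kappa(\Lambda+t_0),\qquad\frac{\Lambda+t_0}{t_0}=\frac{1+\Lambda}{1-\Lambda\kappa}>C.$$

Choose $t<1$ slightly above $t_0$, and then choose $\ell$ large. With $\varrho=\ell^{-2}$ and $R=(\Lambda+t-7/\ell)\varrho$, we can ensure that

$$(1-t)\varrho\le\kappa R,\qquad\epsilon:=R-Ct\varrho>0.\tag{6}$$

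**The games.** Enlarge the cell in Appendix E, part 1, by a uniform label $(x,k)\in[n]\times[\ell]$. The functions $v_j$ and $\psi_j$ ignore this label. Let $K$ be the resulting model on $B$ cells, so $d=B\ell$. Put $c=1/(8\ell^7)$ and $n=\lceil e^{3cd}\rceil$.

For $z:[n]\to[\ell]$ and $a\in[0,1]$, define on one cell

$$h_z=\ell\,\mathbf 1\{k=z(x)\},\qquad\mu^a_{j,z}=1+(1-ah_z)v_j.$$

The $\mu^a_{j,z}$ are probability densities, with $\mu^0_{j,z}=\psi_j$ and $\|\mu^a_{j,z}-\mu^{a'}_{j,z}\|=|a-a'|\varrho$. For $y\in[\ell]^B$, let $\mu^a_{y,z}=\frac1B\sum_b\delta_b\otimes\mu^a_{y_b,z}$.

Game $(y,z)$ has one action, zero reward, and kernel

$$\Phi(M)=\lambda\mu^1_{y,z}+(1-\lambda)\mu^t_{y,z},\qquad\lambda=\min\{1,\|M-\mu^t_{y,z}\|/R\}.$$

By (6), it is $\kappa$-contractive. Its equilibrium is $\mu_*=\mu^t_{y,z}$, and $\epsilon_K\le t\varrho$. It therefore suffices to force error at least $R$. Draw $y$ and $z$ independently and uniformly.

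**A fixed query is far from equilibrium.** Use Lemma 3 with uniform $w$ and $F_j=\{\mu^t_{j,z}\}_z$. For every $z$, we have $\|M-\mu^t_{y,z}\|\ge X_M(y)$. We claim that every permitted $M$ satisfies

$$\mathbb EX_M\ge(\Lambda+t-6/\ell)\varrho.\tag{7}$$

First consider unrestricted $M$. For different $j$, the functions $\mu^t_{j,z}-1$ have disjoint supports, whatever the choices of $z$. Each has norm at least $(1+t-2/\ell)\varrho$. So for $j\ne j'$,

$$\operatorname{dist}(M_b,F_j)+\operatorname{dist}(M_b,F_{j'})\ge2(1+t-2/\ell)\varrho.$$

Averaging over pairs gives (7) with $\Lambda=1$.

Now consider $M\in K$. It ignores the label, so its cellwise distances do not depend on $z$. We may thus fix $z$ and use the second part of Lemma 3. For $M'$ in the one-cell model,

$$\begin{aligned}\|M'-\mu^t_{j,z}\|&=(1-1/\ell)\|M'-\psi_j\|+\tfrac1\ell\|M'-\psi_j+t\ell v_j\|\\&\ge(1-2/\ell)\|M'-\psi_j\|+t\varrho.\end{aligned}$$

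Together with (4), this gives (7) with $\Lambda=2$. In both cases, Lemma 3 yields

$$\Pr(X_M(y)<R)\le e^{-B/(2\ell^6)}=e^{-4cd}.\tag{8}$$

**Indistinguishability.** Consider a surrogate run in which all $T$ answers are independent draws from $\mu^1_{y,z}$. It can be coupled with the true run until the first query with $X_M(y)<R$.

Given $y$, the joint density of the surrogate answers is $\mathbb E_z\prod_{i\le T}\mu^1_{y,z}(s_i)$. This equals $1$ whenever their $x$-labels are distinct, because the values $z(x)$ are independent and $\mathbb E_zh_z=1$. Replacing the answers by uniform draws independent of $y$ therefore changes the probability of any event involving only $y$ and the run by at most $T^2/(2n)$.

After this replacement, (8) applies to each query and to the output. So in the surrogate run, the probability that any of them has $X_M(y)<R$ is at most

$$(T+1)e^{-4cd}+\frac{T^2}{2n}\le e^{-cd}$$

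for $T\le e^{cd}$ and large $d$. Outside this event, the true run agrees with the surrogate run and has error at least $R\ge C\epsilon_K+\epsilon$. Averaging over $(y,z)$ gives the required game. ∎
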